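# Optimal Values Near One of Cubic and Higher-Degree Motzkin-Straus Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** By the Motzkin-Straus theorem, the quadratic program associated with a graph always has an optimal value of the form $1-1/k$. The same program for an $r$-uniform hypergraph has degree $r$, and its optimal value is called the Lagrangian. For every $r\ge 3$, this paper determines exactly which numbers in an interval $(1-\delta_r,1)$ are Lagrangians, where $\delta_r>0$ depends only on $r$. For $r=3$ they are the algebraic numbers of the interval that exceed all their other real conjugates. For $r\ge4$ they are all the algebraic numbers of the interval. In this range, unweighted hypergraphs therefore attain every maximum that a rational polynomial of degree $r$ can have over a rational polytope. Each of these numbers, and in particular every rational number in the interval, is the Turán density of a finite family of $r$-uniform hypergraphs. For each such fixed number $\alpha$, deciding whether a Lagrangian is at least $\alpha$ is NP-hard for $r=3$ and $\exists\mathbb R$-complete for $r\ge4$.

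**Keywords** Motzkin-Straus formulation, cubic optimization, hypergraph Lagrangian, Turán density, algebraic numbers, existential theory of the reals.

## 1 Introduction

Let $H=(V,E)$ be an $r$-uniform hypergraph, or *$r$-graph*, so that $E\subseteq\binom Vr$. Denote by $\Delta^n$ the standard simplex in $\mathbb R^n$. The *Motzkin-Straus formulation* of $H$ is

$$\lambda(H)=\max_{x\in\Delta^{|V|}}f_H(x),\qquad f_H(x)=r!\sum_{e\in E}\prod_{u\in e}x_u, \tag{1}$$

and $\lambda(H)$ is the *Lagrangian* of $H$. With this normalization, $f_H(x)$ is the probability that $r$ vertices sampled independently from $x$ form an edge.

In 1965, Motzkin and Straus [13] proved that $\lambda(G)=1-1/\omega(G)$ for a graph $G$ with clique number $\omega(G)$. The optimal values of (1) for $r=2$ are therefore $0,\frac12,\frac23,\dots$. Stozhkov, Buchanan, Butenko and Boginski [19] carried this theorem over to two cubic programs. They assign a variable $y_{ij}\in[0,1]$ to each missing edge of $G$ and maximize $x^T(A_G+A_{\bar G}(y))x$, where $A_G$ is the adjacency matrix and $A_{\bar G}(y)$ holds these *fake edge* variables. Under the constraints describing $s$-defective cliques or $s$-plexes, the optimal value again has the form $1-1/k$, and Turán-type bounds follow. A regularized version of the $s$-plex formulation is developed in [4]. Cliques in hypergraphs can also be described by continuous programs once the objective is modified [17].

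The most basic cubic formulation is (1) itself with $r=3$, in which the vertex variables also serve as switches for pairs. Its optimal values are far less understood, although they govern the hypergraph Turán problem. The *Turán density* $\pi(\mathcal F)$ of a family $\mathcal F$ of $r$-graphs is the limit, as $n\to\infty$, of the largest edge density of an $n$-vertex $r$-graph containing no member of $\mathcal F$. The Turán densities of arbitrary families form the closure of the set of Lagrangians [6, 15].

In 1984, Frankl and Rödl [9] disproved the jumping constant conjecture of Erdős by showing that, for $r\ge3$, Lagrangians can accumulate from above. Baber and Talbot [3] and Pikhurko [15] found irrational Turán densities of finite families. Liu and Pikhurko [11] showed that the algebraic degree of such densities is unbounded, answering a question of Grosu [10]. The work closest to this paper is [12], which answers a question from [8] by showing that the Turán densities of possibly infinite families fill an interval ending at $1$. Equivalently, Lagrangians are dense near $1$. Density does not decide whether any particular number is a Lagrangian.

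In this paper, the Lagrangians near $1$ are determined exactly. Call a real algebraic number *rightmost* if it exceeds every other real root of its minimal polynomial over $\mathbb Q$. Every rational number is rightmost. Let

- $\mathcal A_3$ be the set of rightmost algebraic numbers;
- $\mathcal A_r$, for $r\ge4$, be the set of all real algebraic numbers.

We prove that for each $r\ge3$ there is $\delta_r>0$ such that

$$\{\lambda(H)\mid H\text{ is an }r\text{-graph}\}\cap(1-\delta_r,1)=\mathcal A_r\cap(1-\delta_r,1). \tag{2}$$

For example, if $k$ is a large integer, then $1-(2-\sqrt2)/k$ is the Lagrangian of a 3-graph. The number $1-\sqrt2/k$ is the Lagrangian of a 4-graph but of no 3-graph. Some restriction on the range is necessary, since no Lagrangian lies in $(0,r!/r^r)$. The constant $\delta_r$ given by our proof is very small, and we do not optimize it.

The proof has two stages. First, we give an exact Motzkin-Straus formulation for any sparse polynomial program with bounded integer coefficients. The affine map relating the two optimal values does not depend on the number of variables. Second, we show that such programs, with one absolute bound on sparsity and coefficients, attain every value in $\mathcal A_r\cap(0,1]$.

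The first stage builds on the idea of Frankl and Rödl [9] of offsetting the diagonal loss in a blow-up by a sparse set of edges; see also [16] for multigraphs. The second stage adapts two devices from numerical optimization: multiplier functions in an augmented Lagrangian [7] and adjoint error correction [14]. The results of [12] are not used. For the application to Turán densities we need the following consequence of Pikhurko's theorem on minimal patterns [15].

**Lemma 1** *For every $r$-graph $H$ there is a finite family $\mathcal F$ of $r$-graphs with $\pi(\mathcal F)=\lambda(H)$.*

Section 2 develops the formulation for sparse programs, and Section 3 constructs sparse programs with a prescribed optimal value. Section 4 proves (2) and derives its consequences. Section 5 closes with open questions.

## 2 Motzkin-Straus formulations for sparse polynomial programs

Fix integers $r\ge3$ and $K\ge1$, and let $\Phi\in\mathbb Z[y_1,\dots,y_n]$ have degree at most $r$. We write $\Phi$ as a sum of *terms* $\pm y_{v_1}\cdots y_{v_k}$ with $v_1\le\dots\le v_k$. A monomial with coefficient $c$ contributes $|c|$ equal terms, numbered $1,\dots,|c|$. We call $\Phi$ *$K$-sparse* if

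- it has at most $K$ terms of degree $0$;
- for $1\le k\le r$, each monomial of degree $k-1$ divides at most $K$ of its terms of degree $k$.

In particular, every coefficient has absolute value at most $K$. The sum of a $K$-sparse and a $K'$-sparse polynomial is $(K+K')$-sparse.

Throughout this section, $\Phi$ is $K$-sparse and $\theta=\max_{y\in\Delta^n}\Phi(y)$. Let $q$ be the smallest prime with $q\ge2^rr^3K^2$. Let $N$ be a multiple of $q$ that is sufficiently large in terms of $r$ and $K$, and let $j$ be an integer with $0\le j\le N^{r-5/2}$. **Constants in $O(\cdot)$ depend only on $r$ and $K$, and never on $n$.** Unmarked norms are Euclidean.

### 2.1 The hypergraph

Let $\Gamma$ be the subgroup of order $q$ in $\mathbb Z_N$. Let $\Gamma^+$ contain one element from each pair $\{b,-b\}$ of nonzero elements of $\Gamma$. We select three kinds of $r$-tuples of distinct elements of $\mathbb Z_N$:

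(a) the progressions $(0,b,\dots,(r-1)b)$ for $b\in\Gamma^+$;

(b) $2(r+1)K$ tuples in $\Gamma$, called *slots*, indexed by a sign, a degree in $\{0,\dots,r\}$ and a number in $\{1,\dots,K\}$;

(c) $j$ tuples, none of which is contained in a coset of $\Gamma$.

We require that the translates of the underlying sets, $N$ for each tuple, are all distinct.

This can be arranged. Since $q$ is a prime larger than $r$, every $r$-subset of $\Gamma$ has $N$ distinct translates. A progression in (a) meets its translate by $c$ in exactly $r-1$ points only if $c=\pm b$, so different progressions are not translates of each other. The $r$-subsets of $\Gamma$ fall into at least $(q-1)(q-2)/6$ translation classes, which leaves enough for (b). Finally, $\Omega(N^{r-1})$ classes of size $N$ are available for (c).

Assign each term of $\Phi$ to the slot with the same sign, degree and number. For a slot $B$ of degree $k$, define the multilinear form

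$$L_B(a^1,\dots,a^k)=\sum a^1_{v_1}\cdots a^k_{v_k}\qquad(a^1,\dots,a^k\in\mathbb R^n),$$

where the sum runs over the terms $\pm y_{v_1}\cdots y_{v_k}$ assigned to $B$. Then $\Phi(y)=\sum_B\operatorname{sign}(B)L_B(y,\dots,y)$.

By sparsity, any $k-1$ of the indices $v_1,\dots,v_k$ determine the remaining one in at most $K$ ways. Hence

$$|L_B(a^1,\dots,a^k)|\le K\prod_{l\in I}\|a^l\|\prod_{l\notin I}\|a^l\|_1\qquad\text{for all }I\subseteq\{1,\dots,k\},\ |I|\le2. \tag{3}$$

To see this, fix the indices outside $I$. For $|I|=2$, what remains is a bilinear form whose 0-1 matrix has row and column sums at most $K$. For $|I|=1$, it is a sum of at most $K$ entries. The case $I=\emptyset$ follows from $\|a\|\le\|a\|_1$. In particular, $\theta=O(1)$.

The $r$-graph $H=H(\Phi,N,j)$ has vertices $(v,i)$ with *label* $v\in\{1,\dots,n\}$ and *class* $i\in\mathbb Z_N$. A *transversal* of a tuple of classes consists of one vertex from each of them, ordered as the tuple is. Start with all $r$-sets whose vertices lie in distinct classes, and make the following changes for every $i\in\mathbb Z_N$.

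1. For each progression $B$ in (a), keep only those transversals of $B+i$ whose first two vertices have the same label.
2. For each $b\in\Gamma\setminus\{0\}$, add all $r$-sets with two vertices in class $i$ and one in each of the classes $i+b,\dots,i+(r-2)b$.
3. For each slot $B$ of degree $k$, consider the transversals of $B+i$ whose first $k$ labels are $(v_1,\dots,v_k)$ for a term assigned to $B$. If $B$ is negative, delete them. If $B$ is positive, keep them and delete the other transversals of $B+i$.
4. For each tuple $B$ in (c), delete all transversals of $B+i$.

No set is added twice in step 2. The repeated class determines $i$, and the sum of the other classes then determines $b$.

For a feasible point $x$ of (1), put

$$z=Nx,\qquad z_i=(z_{v,i})_{v=1}^n,\qquad t_i=\sum_v z_{v,i},$$

so that $\sum_it_i=N$. Write $e_k$ for the elementary symmetric polynomial of degree $k$, and put $t^B=\prod_{i\in B}t_i$. The construction gives

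$$\frac{N^r}{r!}f_H(x)=P(z):=e_r(t)-R(t)+S(z,t)+T(z,t), \tag{4}$$

where

$$\begin{aligned}
R(t)&=\sum_i\Big(\sum_{B\in\mathcal B}t^{B+i}-\frac12\sum_{b\in\Gamma\setminus\{0\}}t_i^2\prod_{l=1}^{r-2}t_{i+lb}\Big),\\
S(z,t)&=\sum_i\ \sum_{\text{slots }B=(b_1,\dots,b_r)}\operatorname{sign}(B)\,L_B(z_{i+b_1},\dots,z_{i+b_k})\prod_{l=k+1}^rt_{i+b_l},\\
T(z,t)&=\sum_i\Big(\sum_{b\in\Gamma^+}z_i^Tz_{i+b}\prod_{l=2}^{r-1}t_{i+lb}-\frac12\sum_{b\in\Gamma\setminus\{0\}}z_i^Tz_i\prod_{l=1}^{r-2}t_{i+lb}\Big).
\end{aligned}$$

Here $k$ is the degree of the slot, and $\mathcal B$ consists of the progressions, the positive slots and the tuples in (c). At the all-ones vector, $R(\mathbf 1)=N(j+(r+1)K)$.

Call $x$ *canonical* if every $z_i$ is a maximizer of $\Phi$ over $\Delta^n$ and $z_{i+b}=z_i$ for all $i\in\mathbb Z_N$ and $b\in\Gamma$. At a canonical point we have $t=\mathbf 1$, $S=N\theta$ and $T=0$. Therefore

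$$f_H(x)=\beta_N+\frac{r!\,(\theta-j)}{N^{r-1}},\qquad\text{where}\quad\beta_N=\prod_{l=1}^{r-1}\Big(1-\frac lN\Big)-\frac{(r+1)!\,K}{N^{r-1}}. \tag{5}$$

### 2.2 Correctness of the formulation

Two lemmata prepare the proof that the canonical points are optimal. The first shows that the classes have nearly equal weights.

**Lemma 2** *At every maximizer of $f_H$, we have $t_i=1+O(N^{-1/2})$ for all $i$.*

*Proof* By (5),

$$1-\lambda(H)\le\frac{r(r-1)}{2N}+O(N^{-3/2})\le\frac{r^2}{2N}.$$

Let $x$ be a maximizer, and let $u$ be a vertex of class $i$ with $x_u>0$. The optimality conditions and Euler's identity give $\partial f_H/\partial x_u=r\lambda(H)$. Thus $u$ and $r-1$ vertices sampled from $x$ fail to form an edge with probability $1-\lambda(H)$.

No edge has three vertices in one class, so $(t_i/N)^2\le r^2/(2N)$. For large $N$, the classes of any one coset of $\Gamma$ therefore have total $x$-weight at most $1/2$. An edge with two vertices in one class stays within a coset. So failure also occurs whenever the first sample lies in class $i$ and the second lies outside its coset. This gives $t_i/(2N)\le r^2/(2N)$. Hence $t_i\le r^2$ for all $i$.

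Each class belongs to $O(N^{r-5/2})$ of the class tuples changed in steps 1–4. As the $t_i$ are bounded,

$$\frac{\partial P}{\partial z_{v,i}}=e_{r-1}(t_{-i})+O(N^{r-5/2}),$$

where $t_{-i}$ is $t$ without its $i$th entry. Choose $i$ with $t_i$ largest and $v$ with $z_{v,i}>0$. This partial derivative is then at least as large as any other. For every $k\ne i$ we obtain

$$(t_i-t_k)\,e_{r-2}(t_{-i,-k})=e_{r-1}(t_{-k})-e_{r-1}(t_{-i})\le O(N^{r-5/2}).$$

Since $e_{r-2}(t_{-i,-k})\ge(N-r^3)^{r-2}/(r-2)!$, it follows that $0\le t_i-t_k\le O(N^{-1/2})$. The entries of $t$ have average $1$, which completes the proof. □

Denote the averages over cosets by

$$\bar z_i=\frac1q\sum_{b\in\Gamma}z_{i+b},\qquad\bar t_i=\frac1q\sum_{b\in\Gamma}t_{i+b}.$$

**Lemma 3** *At every maximizer of $f_H$,*

$$S(z,t)+T(z,t)\le\sum_i\bar t_i^{\,r}\,\Phi(\bar z_i/\bar t_i)-\|z-\bar z\|^2+O(\|t-\mathbf 1\|^2).$$

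*Proof* Put $d=z-\bar z$ and $h=t-\bar t$, and define

$$g(s)=(S+T)(\bar z+sd,\ \bar t+sh),\qquad0\le s\le1.$$

We have $T(\bar z,\bar t)=0$, so $g(0)=\sum_i\bar t_i^{\,r}\Phi(\bar z_i/\bar t_i)$.

Regard $S+T$ as a polynomial in independent variables $z$ and $t$. It is invariant under shifts by $\Gamma$, and so is the point $(\bar z,\bar t)$. Its gradient at that point is therefore invariant as well. Since $(d,h)$ averages to zero over $\Gamma$, we get $g'(0)=0$.

Along the segment, the vector of class $i$ is nonnegative, and its 1-norm is

$$\bar t_i+sh_i=1+O(N^{-1/2})\le2.$$

We split $g''(s)$ according to the factors on which the two derivatives fall.

*Both derivatives on $z$-arguments of $S$.* Fix a slot and an ordered pair $(l,l')$ of its $z$-arguments. By (3), the contribution is at most

$$2^{r-2}K\sum_i\|d_{i+b_l}\|\,\|d_{i+b_{l'}}\|\le2^{r-2}K\|d\|^2.$$

There are $2(r+1)K$ slots and at most $r(r-1)$ pairs for each. The total is at most $2^{r-1}r^3K^2\|d\|^2\le\frac q2\|d\|^2$.

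*Both derivatives on $z$-arguments of $T$.* The contribution is

$$2T(d,\bar t+sh)=2T(d,\mathbf 1)+O(N^{-1/2})\|d\|^2.$$

Each unordered pair of classes in a coset arises exactly once as $\{i,i+b\}$ with $b\in\Gamma^+$. Hence

$$2T(d,\mathbf 1)=\sum_{\text{cosets }C}\Big(\Big\|\sum_{i\in C}d_i\Big\|^2-q\sum_{i\in C}\|d_i\|^2\Big)=-q\|d\|^2.$$

*At least one derivative on a $t$-factor.* Apply (3) with $|I|\le1$, noting that the inner products in $T$ satisfy the same bounds. For each $i$ there are $O(1)$ contributions. Each is $O(\|d_{i+b}\|\,|h_{i+b'}|)$ or $O(|h_{i+b}|\,|h_{i+b'}|)$, with shifts $b,b'$ that do not depend on $i$. By the Cauchy-Schwarz inequality, their sum is $O(\|d\|\|h\|+\|h\|^2)$.

For large $N$ these estimates give

$$g''(s)\le-\Big(\frac q2-1\Big)\|d\|^2+O(\|d\|\|h\|+\|h\|^2)\le-2\|d\|^2+O(\|h\|^2).$$

The vector $h$ is an orthogonal projection of $t-\mathbf 1$, so $\|h\|\le\|t-\mathbf 1\|$. Taylor's theorem now yields the claim. □

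**Theorem 1 (Motzkin-Straus formulation for sparse programs)** *For all $r\ge3$ and $K\ge1$ there are $q$ and $N_0$ with the following property. Let $N\ge N_0$ be a multiple of $q$, and let $j$ be an integer with $0\le j\le N^{r-5/2}$. Then every $K$-sparse polynomial $\Phi$ of degree at most $r$, in any number $n$ of variables, satisfies*

$$\lambda(H(\Phi,N,j))=\beta_N+\frac{r!}{N^{r-1}}\Big(\max_{y\in\Delta^n}\Phi(y)-j\Big). \tag{6}$$

*The maximizers of $f_H$ are exactly the canonical points.*

*Proof* Consider a maximizer of $f_H$. Maclaurin's inequality gives

$$\frac{e_r(t)}{\binom Nr}\le\Bigg(\frac{e_2(t)}{\binom N2}\Bigg)^{r/2}\le\frac{e_2(t)}{\binom N2}=1-\frac{\|t-\mathbf 1\|^2}{N(N-1)}.$$

The polynomial $U(t)=-R(t)+\theta\sum_i\bar t_i^{\,r}$ is invariant under all shifts of $\mathbb Z_N$. Its gradient at $\mathbf 1$ is thus a multiple of $\mathbf 1$ and is orthogonal to $t-\mathbf 1$. On the segment from $\mathbf 1$ to $t$, its Hessian has absolute row sums $O(j+1)=O(N^{r-5/2})$. Therefore

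$$U(t)\le U(\mathbf 1)+O(N^{r-5/2})\|t-\mathbf 1\|^2.$$

Combine these bounds with (4), Lemma 3 and the inequalities $\Phi(\bar z_i/\bar t_i)\le\theta$. The result is

$$P(z)\le\binom Nr+U(\mathbf 1)-\|z-\bar z\|^2-\Bigg(\frac{\binom Nr}{N(N-1)}-O(N^{r-5/2})\Bigg)\|t-\mathbf 1\|^2.$$

The expression in parentheses is positive for large $N$, since its first term has order $N^{r-2}$. Every canonical point has $P=\binom Nr+U(\mathbf 1)$. A maximizer must therefore have $t=\mathbf 1$ and $z=\bar z$, and then $\Phi(z_i)=\theta$ for every $i$. It is thus canonical, and (6) follows from (5). □

## 3 Sparse programs with a prescribed optimal value

Every integer polynomial is $K$-sparse for some $K$. However, the values in (6) approach $1$ as $K$ grows. To cover a fixed interval, we need a single $K$ that works for algebraic numbers of every degree and height.

### 3.1 Optimal values of polynomial programs

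We first identify the possible values when the coefficients are unrestricted. The next proof restricts a cubic to lines through an optimum, as is also done in [2]. It needs a parity argument because a cubic program can have a rational optimal value and only irrational optimizers [5].

**Lemma 4** *The maximum $\theta$ of a rational polynomial $p$ of degree at most $r$ over a nonempty rational polytope belongs to $\mathcal A_r$.*

*Proof* By the Tarski-Seidenberg theorem, a real number uniquely defined by a first-order formula with rational coefficients is algebraic. This settles the case $r\ge4$.

Let $r=3$. Choose a face of smallest dimension that contains a maximizer $\xi$. If this face is a vertex, then $\theta$ is rational. Otherwise, restrict $p$ to the affine hull of the face, using rational coordinates. Since $\xi$ is in the relative interior of the face,

$$p(\xi+h)=\theta+Q(h)+C(h),$$

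where $Q\le0$ is a quadratic form and $C$ is a cubic form.

If $\xi+h$ is a real critical point, then differentiating along $h$ gives $2Q(h)+3C(h)=0$. Hence

$$p(\xi+h)=\theta+\tfrac13Q(h)\le\theta. \tag{7}$$

Equality with $h\ne0$ would give $Q(h)=C(h)=0$. Then $p$ would equal $\theta$ on a line through $\xi$, and this line meets a smaller face. So $\xi$ is the only real critical point with value $\theta$. In particular, its coordinates are algebraic.

Let $D=[\mathbb Q(\xi):\mathbb Q(\theta)]$. An embedding $\sigma:\mathbb Q(\xi)\to\mathbb C$ sends $\xi$ to a critical point with value $\sigma(\theta)$. Thus exactly one of the $D$ embeddings fixing $\theta$ is real. The others occur in conjugate pairs, so $D$ is odd.

Now let $\theta'$ be a real conjugate of $\theta$. Complex conjugation permutes the $D$ embeddings that send $\theta$ to $\theta'$. As $D$ is odd, one of them is real. So $\theta'$ is the value at a real critical point, and (7) gives $\theta'\le\theta$. □

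For the converse, call a polynomial *separated* if it is the sum of a polynomial of degree at most two and of multiples of multilinear monomials in pairwise disjoint sets of variables.

**Lemma 5** *For every $\theta\in\mathcal A_r$, some separated rational polynomial $F$ of degree at most $\min\{r,4\}$ has an unconstrained local maximum with value $\theta$.*

*Proof* Let $\theta=\theta_1,\dots,\theta_D$ be the roots of the minimal polynomial $\mu$ of $\theta$. The vectors $\xi_k=(1,\theta_k,\dots,\theta_k^{D-1})$ form a basis of $\mathbb C^D$. Let $u_1,\dots,u_D$ be the dual linear forms. Conjugate roots give conjugate forms, and we write $|u_k|^2$ for the product of $u_k$ with its conjugate form.

Choose a real number $c<\theta$. If $r=3$, take $c$ larger than all the other real roots of $\mu$. Put

$$W=u_1\sum_{k:\ \theta_k\notin\mathbb R}|u_k|^2\quad\text{if }r=3,\qquad W=u_1^2\sum_{k>1}|u_k|^2\quad\text{if }r\ge4.$$

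For real $\kappa$, the polynomial

$$p=c+\sum_{k=1}^D(\theta_k-c)(3u_k^2-2u_k^3)-\kappa W$$

has real coefficients. Since $W$ and its gradient vanish at every $\xi_k$,

$$p(\xi_k)=\theta_k,\qquad\nabla p(\xi_k)=0\qquad(k=1,\dots,D). \tag{8}$$

The quadratic part of the expansion of $p$ at $\xi_1$ is

$$-3(\theta-c)u_1^2+3\sum_{k>1}(\theta_k-c)u_k^2-\kappa\sum_k|u_k|^2,$$

where the last sum has the same range as in $W$. For large $\kappa$ this form is negative definite on $\mathbb R^D$. When $r=3$, the coordinates belonging to real roots are handled by the choice of $c$.

Conditions (8) say that $\mu(\tau)$ divides $p(1,\tau,\dots,\tau^{D-1})-\tau$ and each entry of $\nabla p(1,\tau,\dots,\tau^{D-1})$. This is a rational linear system in the coefficients of a polynomial of degree at most $\min\{r,4\}$. Its rational solutions are dense among its real solutions. We may therefore replace $p$ by a rational polynomial $p(x)$ that satisfies (8) and still has a negative definite Hessian at $\xi_1$.

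It remains to separate the monomials. Replace each occurrence $o$ of a variable $x_{a(o)}$ in a monomial of $p$, counted with multiplicity, by a new variable $w_o$. Call the result $\hat p(w)$, and put $\ell_o=w_o-x_{a(o)}$.

At the point $x=\xi_1$, $\ell=0$, each derivative $\partial\hat p/\partial w_o$ lies in $\mathbb Q(\theta)$. The coordinates of $\xi_1$ span this field over $\mathbb Q$. Hence the derivative equals $m_o(\xi_1)$ for a rational linear form $m_o$. For rational $\kappa'$, define the separated polynomial

$$F(x,w)=\hat p(w)-\sum_om_o(x)\,\ell_o-\kappa'\sum_o\ell_o^2.$$

In the coordinates $(x,\ell)$, it equals $p(x)$ when $\ell=0$, and its gradient vanishes at $(\xi_1,0)$. The $x$-block of its Hessian at this point is negative definite. So the whole Hessian is negative definite when $\kappa'$ is large. □

### 3.2 Reduction to bounded integer coefficients

We now encode rational coefficients in a linear system with bounded entries. The size of the system depends on the denominators, but the norm of its inverse does not.

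**Lemma 6** *Let $M=(M_{ab})_{0\le a,b\le n}$ be a rational matrix with $0\le M_{ab}\le2^{-a-b}$. Then*

$$M=4\,Y^TA^{-1}X,$$

*where each of $X$ and $Y$ consists of $n+1$ distinct columns of an identity matrix, and $A$ is an invertible integer matrix with absolute row and column sums at most $6$. Moreover, $A^{-1}$ is nonnegative and has row and column sums at most $12$.*

*Proof* Choose $\ell\ge2$ so that all denominators in $M$ divide $2^\ell(2^\ell-1)$. Such an $\ell$ exists by Euler's theorem. Expanding in base $4$, write

$$2^{a+b}M_{ab}(1-2^{-\ell})=\sum_{k=0}^{\ell-1}c_{abk}4^{-k-1},\qquad c_{abk}\in\{0,1,2,3\}.$$

Given $x=(x_0,\dots,x_n)$, consider the following equations for $0\le a,b\le n$ and $0\le k<\ell$, with the conventions $w_{ab\ell}=0$ and $s_{a,n+1}=0$:

$$\begin{aligned}
2u_{0b}&=x_b,&2u_{ab}&=u_{a-1,b}\quad(a\ge1),\\
2v_{ab0}&=u_{ab}+v_{a,b,\ell-1},&2v_{abk}&=v_{a,b,k-1}\quad(k\ge1),\\
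2w_{abk}&=c_{abk}v_{abk}+w_{a,b,k+1},&&\\
2s_{ab}&=w_{ab0}+s_{a,b+1}.&&
\end{aligned}$$

Solving the four lines in order gives

$$u_{ab}=2^{-a-1}x_b,\qquad v_{abk}=\frac{2^{-k-1}u_{ab}}{1-2^{-\ell}},\qquad w_{ab0}=2^{b-1}M_{ab}x_b,\qquad s_{a0}=\tfrac14(Mx)_a.$$

Write the system as $A(u,v,w,s)=Xx$, and let $Y^T$ select the entries $s_{a0}$. This gives the stated identity.

The matrix $A$ is block lower bidiagonal with four diagonal blocks. Each diagonal block is $2I-\Pi$ for a partial permutation matrix $\Pi$. Its inverse $\sum_{k\ge0}2^{-k-1}\Pi^k$ is nonnegative and has row and column sums at most $1$. The three subdiagonal blocks are nonpositive, with absolute row and column sums at most $1$, $3$ and $1$, respectively. Hence every block of $A^{-1}$ is nonnegative and has row and column sums at most $3$. Both bounds follow. □

**Proposition 1** *There is an absolute integer constant $K_0$ with the following property. For every $r\ge3$ and $\theta\in\mathcal A_r\cap(0,1]$, some $K_0$-sparse polynomial $\Phi$ of degree at most $r$ satisfies*

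$$\max\{\Phi(y)\mid y\ge0,\ \|y\|_1\le1\}=\theta,$$

*and the maximum is attained at a point with $\|y\|_1\le\frac12$.*

*Proof* Let $F$ be given by Lemma 5, and let $w^*\in\mathbb R^n$ be its local maximizer with value $\theta$. Take a small rational $\varepsilon>0$ and a rational vector $w^0\le w^*$ with $\|w^*-w^0\|_1\le\varepsilon/20$. Put

$$G(z)=F(w^0+\varepsilon z),\qquad z^*=(w^*-w^0)/\varepsilon.$$

Then $z^*\ge0$, $\|z^*\|_1\le1/20$ and $G(z^*)=\theta$. If $\varepsilon$ is small enough, we also have:

- $G\le\theta$ on $[0,1]^n$;
- $0\le G(0)\le1$;
- every other coefficient of $G$ has absolute value at most $4^{-n}$.

Since $F$ is separated and has degree at most four, each variable occurs in at most four monomials of $G$ of degree three or more. These monomials are multilinear.

We write $G$ as a sum of *pieces* $g\cdot x'^TMx$. In each piece, $M$ satisfies the hypothesis of Lemma 6 and $g$ is a signed monomial in $z$.

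- The part of degree at most two gives two pieces with $x=x'=(1,z)$. One has $g=1$ and collects the positive coefficients. The other has $g=-1$ and collects the negative ones.
- A monomial $c\,z_az_b\cdots$ of higher degree gives a piece with $M=(|c|)$, $x=(z_a)$ and $x'=(z_b)$. Here $g$ is the sign of $c$ times the remaining factors.

For each piece, take $A,X,Y$ from Lemma 6 and introduce its own vectors $\eta,\eta'$ of new variables. Define

$$\rho=120A\eta-Xx,\qquad\rho'=120A^T\eta'-Yx',$$

$$E=480\big(\eta'^TXx+x'^TY^T\eta-120\,\eta'^TA\eta\big).$$

Expanding $\rho'^TA^{-1}\rho$ gives the identity

$$x'^TMx=E+4\rho'^TA^{-1}\rho.$$

The spectral norm of $A^{-1}$ is at most $12$, and $|g|\le1$ on $[0,1]^n$. For $z\in[0,1]^n$ it follows that

$$gE-24\big(\|\rho\|^2+\|\rho'\|^2\big)\le g\cdot x'^TMx, \tag{9}$$

with equality when $\rho=\rho'=0$.

Let $\Phi$ be the sum of the left-hand sides of (9) over all pieces. It has integer coefficients and degree at most $r$. On the feasible region, $\Phi\le G(z)\le\theta$.

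To attain equality, take $z=z^*$ and, in each piece, $\eta=A^{-1}Xx/120$ and $\eta'=A^{-T}Yx'/120$. These vectors are nonnegative and satisfy

$$\|\eta\|_1+\|\eta'\|_1\le\tfrac1{10}(\|x\|_1+\|x'\|_1).$$

The sum of all variables is therefore at most

$$\|z^*\|_1+\tfrac1{10}\big(4(1+\|z^*\|_1)+4\|z^*\|_1\big)\le0.49.$$

It remains to check sparsity. Each new variable belongs to one piece, and each $z_a$ occurs in at most six pieces. By Lemma 6, the coefficients of $E$ and of $\|\rho\|^2+\|\rho'\|^2$ are bounded, and each variable occurs in boundedly many of their terms. All bounds here are absolute. We consider the terms of $\Phi$ by degree.

- Terms of degree at most one arise only from the entry $1$ of $x$ and $x'$ in the first two pieces. Their number is bounded.
- Each variable occurs in boundedly many quadratic terms, by the preceding remarks.
- A term of degree $k\ge3$ is a product of $g$, which has degree $k-2$, and a quadratic term of $E$. A monomial of degree $k-1$ dividing it confines the piece to at most six choices. For each choice, that monomial contains a variable outside $g$, which must occur in the quadratic term. This leaves boundedly many terms.

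So $\Phi$ is $K_0$-sparse for an absolute constant $K_0$. □

The quadratic case of this construction shows how strongly the values $1-1/k$ in [19] rely on optimizing over the fake edge variables.

*Example 1* For rational $\theta\in(0,1]$ we may take $F$ constant, so that $\Phi$ is quadratic. After a slack variable is added, $2\Phi+6K_0$ agrees on the simplex with a quadratic form whose symmetric matrix $W$ has integer entries in $[0,12K_0]$.

Replace each index $v$ by two vertices joined with weight $2W_{vv}$. Join vertices belonging to different indices $v,v'$ with weight $W_{vv'}$. Splitting each coordinate equally between its two vertices is optimal and reproduces the form.

Now divide all weights by $Q=24K_0$, which gives the optimal value $\frac14+\frac{2\theta}Q$. Thus every rational number in $(\frac14,\frac14+\frac2Q]$ is the maximum of $x^T(A_G+A_{\bar G}(y))x$ over the simplex, for an edgeless graph $G$ and a fixed $y$ with entries in $\{0,\fr1Q,\dots,1\}$.

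## 4 Optimal values, Turán densities and complexity

### 4.1 The values of the Motzkin-Straus formulation near one

**Theorem 2 (Motzkin-Straus values for $r$-graphs)** *For every $r\ge3$ there is $\delta_r>0$ such that the following statements are equivalent for $\alpha\in(1-\delta_r,1)$.*

*(i) $\alpha=\lambda(H)$ for some $r$-graph $H$.*

*(ii) $\alpha$ is the maximum of a rational polynomial of degree at most $r$ over a rational polytope.*

*(iii) $\alpha$ is algebraic and, if $r=3$, rightmost.*

*Proof* Statement (i) implies (ii) by definition, and (ii) implies (iii) by Lemma 4.

For the remaining implication, apply Theorem 1 with $K=K_0+400$. The extra $400$ will be used in Theorem 3. The numbers $\beta_N$ in (5) are rational, increase to $1$, and satisfy $\beta_N-\beta_{N-q}=O(N^{-2})$. So there is a multiple $N_1\ge N_0$ of $q$ such that

$$\frac{N^{r-1}}{r!}(\beta_N-\beta_{N-q})+1\le N^{r-5/2}\qquad\text{for all }N>N_1. \tag{10}$$

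Set $\delta_r=1-\beta_{N_1}$.

Let $\alpha\in\mathcal A_r\cap(1-\delta_r,1)$. Choose a multiple $N>N_1$ of $q$ with $\beta_{N-q}<\alpha\le\beta_N$, and put

$$\gamma=\frac{N^{r-1}}{r!}(\beta_N-\alpha),\qquad j=\lfloor\gamma\rfloor+1,\qquad\theta=j-\gamma.$$

By (10), $1\le j\le N^{r-5/2}$. The number $\theta\in(0,1]$ is the image of $\alpha$ under an increasing affine map with rational coefficients. Hence $\theta\in\mathcal A_r$.

Take $\Phi$ from Proposition 1 and add a slack variable, so that its maximum over the standard simplex is $\theta$. Then (6) gives

$$\lambda(H(\Phi,N,j))=\beta_N-\frac{r!\,\gamma}{N^{r-1}}=\alpha.\qquad\square$$

**Corollary 1 (Turán densities of finite families)** *Every rational number in $(1-\delta_r,1)$ is the Turán density of a finite family of $r$-graphs. The same holds for every rightmost algebraic number in this interval if $r=3$, and for every algebraic number in it if $r\ge4$. Moreover, every number field contained in $\mathbb R$ is generated by the Turán density of a finite family of 3-graphs.*

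*Proof* The first two statements follow from Theorem 2 and Lemma 1.

For the last, let the field be $\mathbb Q(\gamma_1)$, where $\gamma_1$ has conjugates $\gamma_1,\dots,\gamma_D$. By interpolation, some real polynomial fixes $\gamma_2,\dots,\gamma_D$ and sends $\gamma_1$ to a real number larger than all their absolute values. For a sufficiently close rational polynomial $g$, the values $g(\gamma_k)$ are distinct and $g(\gamma_1)$ is rightmost. So $g(\gamma_1)$ generates the field, and a rational translate of it lies in $\mathcal A_3\cap(1-\delta_3,1)$. □

Taking closures recovers the interval of Turán densities found in [12], possibly with a smaller length.

### 4.2 Complexity at a fixed threshold

For graphs and fixed $\alpha<1$, the condition $\lambda(G)\ge\alpha$ asks for a clique of bounded size and can be checked in polynomial time. Hypergraphs behave differently. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real feasibility of polynomial systems.

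**Theorem 3 (Hardness at a fixed threshold)** *Fix $r\ge3$ and $\alpha\in\mathcal A_r\cap(1-\delta_r,1)$. Deciding whether a given $r$-graph $H$ has $\lambda(H)\ge\alpha$ is NP-hard if $r=3$ and $\exists\mathbb R$-complete if $r\ge4$. Hardness holds even for instances with $\lambda(H)\le\alpha$.*

*Proof* Membership in $\exists\mathbb R$ follows by describing $\alpha$ with its minimal polynomial and an isolating interval.

Let $N,j,\theta,\Phi$ be as in the proof of Theorem 2. They do not depend on the input. Given an instance of a hard problem, we construct a $400$-sparse polynomial $\Psi$ of degree at most $r$, in new variables, with three properties:

- $\Psi\ge0$ on the nonnegative orthant;
- for a no-instance, $\Psi$ has no zero there;
- for a yes-instance, $\Psi$ has a nonnegative zero whose coordinates sum to at most $1/2$.

By Proposition 1 and compactness, the maximum of $\Phi-\Psi$ over the simplex, including a slack variable, is then $\theta$ for a yes-instance and smaller otherwise. By Theorem 1, $H(\Phi-\Psi,N,j)$ is the required $r$-graph, and it has polynomial size.

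Introduce the equations $16\sigma_1=1$ and $2\sigma_{l+1}=\sigma_l$ for $1\le l<k$, and write $\sigma=\sigma_k$. The value of $k$ is chosen below.

For $r\ge4$, we use the $\exists\mathbb R$-complete problem of solving equations of the forms $x=1$, $x_1+x_2=x_3$ and $x_1x_2=1$ with all variables in $[\frac12,2]$ [1]. Replace these equations by $x=\sigma$, $x_1+x_2=x_3$ and $x_1x_2=\sigma^2$. Express the bounds on each $x$ by $2x=\sigma+x'$ and $x+x''=2\sigma$, with new nonnegative variables $x',x''$.

For $r=3$, we use positive one-in-three satisfiability, which is NP-complete [18]. For each variable impose $x+x'=\sigma$ and $xx'=0$. For each clause impose $x_1+x_2+x_3=\sigma$.

In both cases, give each occurrence of a variable its own copy, and link consecutive copies by equalities. Let $\Psi$ be the sum of the squared residuals of all equations, except that the products $xx'$ are added without squaring. Each copy occurs in at most three summands. The summand $(16\sigma_1-1)^2$ has $289$ terms and is the only one with terms of degree below two. Every other summand has at most $16$ terms. Hence $\Psi$ is $400$-sparse.

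The nonnegative zeros of $\Psi$ correspond to the solutions of the instance. At such a zero, the copies of $\sigma_1,\dots,\sigma_{k-1}$ sum to at most $1/4$. The remaining variables are each at most $3\sigma$, and their number is linear in the instance size. A logarithmic $k$ makes their sum at most $1/4$, which completes the proof. □

## 5 Conclusion

For every $r\ge3$, the optimal values of the Motzkin-Straus formulation have been determined on an interval $(1-\delta_r,1)$. On this interval, the only restrictions are those shared by all rational polynomial programs of degree $r$ over polytopes. The cubic case retains one arithmetic constraint, which concerns the real conjugates of the optimal value and disappears in degree four.

Several questions remain open. One is how far the interval in Theorem 2 extends. Another is whether the numbers in Corollary 1 are Turán densities of single $r$-graphs. Finally, the half-integral fake edges in [19] suggest asking for the smallest denominator $Q$ for which fixed fake edge values in $\{0,\frac1Q,\dots,1\}$ produce all rational numbers of an interval, as in Example 1.
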